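# Cutwidth Bounds on the Critical Budget for Spreading a Disadvantaged State in Controlled Evolutionary Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider controlled evolutionary dynamics on an undirected network of $n$ nodes, when the novel state has an evolutionary disadvantage $\gamma\in(0,1)$ and the total control rate is limited by a budget. We bound the critical budget from both sides by the cutwidth of the network after smoothing by a random walk, run until its average return probability is about $\gamma$. Above the upper bound, an explicit feedback policy converts the network at the optimal cost $O(n)$. Below the lower bound, the cost of every policy is at least exponential in that cutwidth, up to a factor $n$. For $\gamma\ge C\ln^3n/n$, the bounds agree on vertex-transitive networks up to logarithmic corrections to the budget and to $\gamma$. They agree up to logarithmic corrections to the budget alone when the walk is transient over the relevant time, and also, for fixed $\gamma$, on all equal-weight networks with bounded degree ratio. On tori of side $N$ and dimension $d\ge3$, with $\gamma\ge(\ln N/N)^2$, the critical budget has exact order $\sqrt\gamma\,N^{d-1}$.

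## I. Introduction

Many interventions on network systems aim to replace an established state by a new one. Examples are the release of modified insects into a wild population and the promotion of a new technology. Evolutionary dynamics on graphs [1] describe such replacements through pairwise conflicts between neighbors. Zino, Como and Fagnani [2] added an exogenous control to a link-based version of this model. They related the spreading time and the control cost to the topology, and asked for optimal policies.

The analysis in [2] assumes that the novel state wins each conflict with probability $\beta>1/2$, so that the control only has to assist a process that spreads by itself. Often, however, an intervention is needed because the novel state is the weaker one. For $\beta<1/2$ the first question is whether replacement is feasible at all with a given control rate.

Earlier work treats two limiting cases. For $\beta=0$ the model is the curing of an SIS epidemic [3]. Drakopoulos, Ozdaglar and Tsitsiklis showed that a budget of the order of the cutwidth, plus a logarithmic term, suffices [4]. They also showed that it is necessary on bounded-degree graphs of linear cutwidth [5]. Policies that follow a fixed ordering are studied in [6]. In deterministic continuum models, moving "rolling carpet" controls are analyzed in [7], while [8] gives a sufficient condition for eradication through a sweepout width and a necessary one through an isoperimetric quantity. We are not aware of a corresponding result for $0<\beta<1/2$.

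In this paper we treat that whole range, with constants that do not depend on the disadvantage $\gamma=1-2\beta$. This includes weak selection, $\gamma\to0$, where the ordinary cutwidth gives the wrong order. The relevant quantity is $\omega(\tau)$, the cutwidth of the network smoothed over a time $\tau$.

- Theorem 1 shows that a budget of order $\omega(\tau)+\ln n/(\gamma\tau)$ gives linear cost. It applies with $\tau=1/\gamma$ on every network, and with any $\tau$ at which all averaged return probabilities are at least $48\gamma$.
- Theorem 2 shows that a budget below $c\,\omega(\tau)/\ln n$ forces a cost of at least $n^{-1}e^{c\gamma\tau\omega(\tau)}$ under every policy. It applies once the time average of the largest return probability is below $c\gamma/\ln^3n$.

The main difficulty is the lower bound. When $\beta=0$, every conversion is paid for by the controller, and the argument in [5] counts these conversions. When $\beta>0$, conversions also occur spontaneously. One cannot simply restrict attention to a hard subnetwork either, since the rest of the network may feed it at a rate above the budget.

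Our proof has two ingredients. First, we observe the configuration through the solution map of a Fisher–KPP equation. This gives a drift inequality on the finite network, with no scaling limit. Second, we derive an energy inequality that loses almost nothing when iterated, so that it can be applied on $\log_2n$ nested levels. Together they turn any fast successful trajectory without large fluctuations into an ordering of small width.

Several ideas are borrowed. The connection between weakly biased voter models and reaction–diffusion equations is classical in scaling limits [9]. The energy inequality is modeled on the evolution variational inequalities of gradient flows [10]. The last step uses the monotonicity argument of Bienstock and Seymour [11].

Section II presents the model and the width. Section III proves the general bounds and gives conditions under which they match. Section IV treats expanders, block models, rings and tori, and Section V concludes. Three technical proofs are deferred to the Appendix.

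### A. Notation

We write $\mathbf 1_S$ for the indicator vector of $S$, and $\mathbf 1_j$ when $S=\{j\}$. Products, inequalities and scalar functions of vectors are taken entrywise. The norms $\|\cdot\|$ and $\|\cdot\|_1$ are Euclidean and $\ell^1$. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

## II. The Model

**Network.** The node set is $\mathcal V=\{1,\dots,n\}$, with $n\ge2$. The weight matrix $W$ is symmetric and nonnegative, has zero diagonal, and defines a connected graph. We choose the time unit so that $W\mathbf 1\le\mathbf 1$.

**Spreading mechanism.** As in [2], the configuration is $X(t)\in\{0,1\}^n$, where $1$ is the novel state, and $X(0)=\mathbf 0$. Link $\{i,j\}$ activates at rate $W_{ij}$. If its endpoints disagree, both become $1$ with probability $\beta$ and both become $0$ otherwise. Throughout,
$$0<\beta<1/2,\qquad \gamma:=1-2\beta .$$

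**Exogenous control.** A node $j$ in state $0$ is also converted at rate $U_j(t)\ge0$. The spreading time and the control cost are
$$T=\inf\{t:X(t)=\mathbf 1\},\qquad J=\int_0^T\mathbf 1^\top U(t)\,dt .$$
A *policy with budget $K$* chooses $U(t)$ from the past, possibly at random, so that $\mathbf 1^\top U(t)\le K$ and $T<\infty$ almost surely.

Let $L=\frac12(\operatorname{diag}(W\mathbf 1)-W)$, whose spectrum lies in $[0,1]$, and put
$$\mathcal D(f,h)=f^\top Lh=\tfrac12\sum_{i<j}W_{ij}(f_i-f_j)(h_i-h_j),\qquad \mathcal D(f)=\mathcal D(f,f).$$
In configuration $x$, set $a_j=\sum_iW_{ij}|x_i-x_j|$ and $\sigma_j=1-2x_j$. Node $j$ flips spontaneously, in direction $\sigma_j$, at rate $r_j=\frac12(1-\gamma\sigma_j)a_j$. Hence
$$r_j\le a_j,\qquad r_j\sigma_j=-(Lx)_j-\tfrac\gamma2a_j. \tag{1}$$

**Lemma 1.** *Every policy with budget $K$ satisfies $\mathbb E[J]\ge n$ and $\mathbb E[T]\ge\mathbb E[J]/K$. Let $\mathcal N$ be the total number of jumps of $X$. If $\mathbb P[\mathcal N\le k]\le k\varepsilon$ for all integers $k\ge1$, then $\mathbb E[J]\ge\gamma/(4\varepsilon)$.*

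*Proof.* Let $\mathcal N^{\rm c}$ and $\mathcal N^{\rm s}$ count the controlled and the spontaneous jumps. Since $\sum_jr_j\sigma_j=-\gamma\sum_jr_j$, the process $\mathbf 1^\top X(t)-\mathcal N^{\rm c}(t)+\gamma\mathcal N^{\rm s}(t)$ is a martingale. Letting $t\to\infty$ gives
$$\mathbb E[J]\ge\mathbb E[\mathcal N^{\rm c}]=n+\gamma\,\mathbb E[\mathcal N^{\rm s}].$$
Thus $\mathbb E[J]\ge n$ and $\mathbb E[J]\ge\frac\gamma2\mathbb E[\mathcal N]$. It remains to note that $J\le KT$ and $\mathbb E[\mathcal N]\ge\sum_{k\ge0}(1-k\varepsilon)_+\ge1/(2\varepsilon)$. ∎

Every lower bound on the cost is therefore also a lower bound on the time. Our bounds are expressed through the random walk $P_t=e^{-tL}$. Define
$$p(t)=\max_jP_t(j,j),\qquad \bar p(\tau)=\frac1\tau\int_0^\tau p(t)\,dt,$$
$$G_\tau=(I+\tau L)^{-1}=\frac1\tau\int_0^\infty e^{-t/\tau}P_t\,dt .$$
The matrices $P_t$ and $G_\tau$ are symmetric, stochastic and positive definite. The function $p$ is nonincreasing, $p(t)\ge\max\{1/n,e^{-t/2}\}$, and $P_t(i,j)\le p(t)$ for all $i,j$.

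**Definition 1.** For $\tau\ge1$, the *smoothed boundary* of $S\subseteq\mathcal V$ is
$$\zeta_\tau(S)=\frac1\tau\sum_{i\in S}\sum_{j\notin S}G_\tau(i,j).$$
The *smoothed cutwidth* $\omega(\tau)$ is the minimum, over orderings of $\mathcal V$, of the largest value of $\zeta_\tau$ on an initial segment. The *smoothed bisection width* is
$$\operatorname{bis}(\tau)=\min\{\zeta_\tau(S):n/4\le|S|\le3n/4\}.$$

The ordinary cutwidth $\mathrm{CW}$ is defined like $\omega(\tau)$, with $W$ in place of $G_\tau/\tau$. Diagonalizing $L$ gives
$$\zeta_\tau(S)=\mathbf 1_S^\top L(I+\tau L)^{-1}\mathbf 1_S=\min_{h\in\mathbb R^n}\Big\{\mathcal D(h)+\frac1\tau\|h-\mathbf 1_S\|^2\Big\}. \tag{2}$$
Consequently $\zeta_\tau$ is nonincreasing in $\tau$, $\tau\zeta_\tau$ is nondecreasing, $\zeta_\tau\le n/(4\tau)$, and $\mathrm{CW}/4\le\omega(1)\le\mathrm{CW}/2$.

The next lemma is the argument of [11] in the form that we need. Its proof is in Appendix A.

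**Lemma 2.** *Let $\emptyset=S_0,S_1,\dots,S_k=\mathcal V$ be sets, not necessarily nested, with $\zeta_\tau(S_i)\le w$ and $|S_i\setminus S_{i-1}|\le s$ for $1\le i\le k$. Then $\omega(\tau)\le w+s/\tau$.*

## III. General Bounds on the Critical Budget

For a function $Y(t,x)$, let $\Delta_jY$ be its change when node $j$ flips. For $\lambda>0$, its *exponential drift* is
$$\mathcal A_\lambda Y=\partial_tY+\sum_j\big(r_j+(1-x_j)U_j\big)\frac{e^{\lambda\Delta_jY}-1}{\lambda}.$$
The process $e^{\lambda Y}$ has drift $\lambda e^{\lambda Y}\mathcal A_\lambda Y$, and $\exp(\lambda Y-\lambda\int_0^t\mathcal A_\lambda Y)$ is a martingale. The ordinary drift of $Y$ is at most $\mathcal A_\lambda Y$. We shall use that $(e^{\lambda u}-1)/\lambda\le u+\lambda u^2$ when $|\lambda u|\le1$.

### A. Guarantees for a Sweeping Policy

Fix $\tau\ge1$ and label the nodes in an order that attains $\omega(\tau)$. The *sweeping policy* works in rounds of length $300n/K$. At time $t$ after the start of a round, it computes
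$$s_i(t)=\min\{1,(Kt/100-i+1)_+\},\qquad \phi(t)=G_{2\tau}s(t),$$
and puts the whole budget on a state-$0$ node with the largest $\phi_j(t)$.

Like the policies in [4], [7], it sweeps the network in a fixed order. However, it does not maintain a sharp interface. Its priorities $\phi_j$ form a personalized PageRank vector of the region swept so far; such vectors were used for static curing in [12].

**Theorem 1.** *Let $\tau\ge1$ satisfy either $\tau=1/\gamma$ or $\min_jG_\tau(j,j)\ge48\gamma$. If*
$$K\ge C\Big(\omega(\tau)+\frac{\ln n}{\gamma\tau}\Big),$$
*then the sweeping policy satisfies $\mathbb E[T]\le600n/K$ and $\mathbb E[J]\le600n$.*

*Proof.* It suffices to show that a round succeeds with probability at least $1/2$ from any configuration. We analyze the round as if it were never interrupted. Write $\omega=\omega(\tau)$, $G=G_\tau$ and $\lambda=\gamma/2$.

*Step 1: the potential.* We have $L\phi=(s-\phi)/(2\tau)$. The vector $s$ is a convex combination of indicators of initial segments, and $\|\mathbf 1_S-G_{2\tau}\mathbf 1_S\|_1=4\tau\zeta_{2\tau}(S)$. Therefore
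$$\|s-\phi\|_1\le4\tau\omega,\qquad \mathcal D(\phi)\le\|L\phi\|_1\le2\omega. \tag{3}$$
Also $(I+\tau L)\phi=(\phi+s)/2\ge\phi/2$, so $G\phi\le2\phi$.

Put $z=\mathbf 1-x$, $w=\phi z$ and $y=Gw$, so that $0\le y\le\min\{1,2\phi\}$. Define
$$Y=\sum_j\phi_j^2z_j-\tfrac18w^\top Gw .$$
Then $\frac78\|w\|^2\le Y\le\|w\|^2$ and
$$\Delta_jY=-\sigma_jk_j-\tfrac18G(j,j)\phi_j^2,\qquad k:=\phi^2-\tfrac14\phi y,\qquad \tfrac12\phi^2\le k\le\phi^2. \tag{4}$$

*Step 2: spontaneous flips.* For all vectors $u,v$, the discrete product rule gives
$$\|L(uv)-u\,Lv-v\,Lu\|_1\le\mathcal D(u)+\mathcal D(v).$$
Both $w^\top Ly$ and $\mathcal D(y)$ lie in $[0,\|w\|^2/\tau]$. With (3), this gives
$$|z^\top L(\phi^2)|\le8\omega,\qquad |z^\top L(\phi y)|\le4\omega+2\|w\|^2/\tau .$$
Moreover $\lambda(\Delta_jY)^2\le\gamma\phi_j^2$. By (1) and (4), spontaneous flips therefore contribute to $\mathcal A_\lambda Y$ at most
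$$9\omega+\frac{\|w\|^2}{2\tau}+\sum_j\phi_j^2\Big(\tfrac32\gamma a_j-\tfrac18G(j,j)r_j\Big).$$
If $\min_jG(j,j)\ge48\gamma$, then $r_j\ge a_j/4$ and the last sum is nonpositive. If $\tau=1/\gamma$, we use instead
$$\sum_j\phi_j^2a_j=\sum_{z_i=1,\;z_j=0}W_{ij}(\phi_i^2+\phi_j^2)\le3\|w\|^2+4\mathcal D(\phi).$$
In both cases the contribution is at most $21\omega+6Y/\tau$.

*Step 3: the potential stays small.* We may assume $21\omega\le K/50$. Since $\dot\phi\ge0$, we have $\partial_tY\le2\|\dot\phi\|_1\le K/50$. Let $\theta$ be the first time at which $Y>\tau K/100$. Before $\theta\wedge T$, the terms other than the control add up to at most $K/10$. By (4), the control term is nonpositive.

If some state-$0$ node has $\phi_j\ge1/2$, a controlled flip lowers $Y$ by at least $1/8$. The control term is then at most $-K/10$, so $\mathcal A_\lambda Y\le0$.

Otherwise, since $s$ has at most one fractional entry, (3) gives
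$$Y\le\sum_{\phi_j<1/2}\phi_j\le4\tau\omega+1 .$$
This case cannot occur after time $t_0=100n/K$, when $\phi=\mathbf 1$. As $Y(0)=0$, it follows that
$$\mathbb E\big[e^{\lambda Y(t\wedge\theta\wedge T)}\big]\le1+t_0\frac{\lambda K}{10}e^{\lambda(4\tau\omega+1)}\le10n\,e^{2\gamma\tau\omega}.$$
Hence $\mathbb P[\theta<T]\le10n\exp(2\gamma\tau\omega-\gamma\tau K/200)\le1/4$ when $C$ is large.

*Step 4: absorption.* Between $t_0$ and $\theta\wedge T$ we have $\partial_tY=0$, so $Y$ has drift at most $-K/50$. Since $0\le Y\le n$, this period has expected length at most $50n/K$. It exceeds $200n/K$ with probability at most $1/4$. Thus $\mathbb P[T\le300n/K]\ge1/2$. ∎

By Lemma 1, both conclusions are optimal up to the constant. The proof applies to any ordering, with its width in place of $\omega(\tau)$. An ordering within a factor $O(\ln^2n)$ of the best one can be found in polynomial time [13], as was used for SIS curing in [14].

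### B. Limitations of Arbitrary Policies

Fix $\tau\ge1$ and consider the Fisher–KPP equation
$$\dot y=F(y):=-Ly-\frac1\tau\,y(1-y),$$
which preserves $[0,1]^n$. Let $q(x)$ be its solution at time $\tau$, started from $x$. A flow carries its own vector field, so the Jacobian $Dq$ satisfies $Dq(x)F(x)=F(q(x))$. At a binary configuration the reaction term vanishes. Therefore
$$Dq(x)\,(-Lx)=F(q(x)),\qquad x\in\{0,1\}^n. \tag{5}$$

Thus the neutral part of the drift (1) moves $q(X)$ according to the full nonlinear equation. The following lemma, proved in Appendix B, shows that the selective part absorbs the second-order terms.

**Lemma 3.** *Let $\eta\in(0,1]$, and let $\psi\in C^2(\mathbb R)$ satisfy $\psi'>0$, $\psi'(1)\le1$ and $0\le\psi''\le\psi'/\eta$. For $h\in\mathbb R_+^n$, put*
$$V_h(x)=\sum_i\psi(q_i(x)-h_i),\qquad f=\psi'(q(x)-h).$$
*Assume $\bar p(\tau)\le\gamma\eta/400$, and let $\lambda=\gamma/400$. Then $|\Delta_jV_h|\le8$ and, under every policy with budget $K$,*
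$$\mathcal A_\lambda V_h\le f^\top F(q(x))+9K .$$

A first consequence has no logarithmic loss, but detects only balanced cuts.

**Proposition 1.** *If $\bar p(\tau)\le\gamma/400$ and $K\le\operatorname{bis}(\tau)/180$, then every policy with budget $K$ has $\mathbb E[J]\ge\frac\gamma4e^{c\gamma n}$.*

*Proof.* Use Lemma 3 with $\psi(u)=e^{u-1}$, $\eta=1$ and $h=\mathbf 0$, and write $V=V_{\mathbf 0}$. Let $S=\{i:q_i>1/2\}$ and $\nu=\|q-\mathbf 1_S\|_1$. Since $q(1-q)\ge\frac12|q-\mathbf 1_S|\ge|q-\mathbf 1_S|^2$, formula (2) gives
$$-e\,f^\top F(q)\ge\mathcal D(q)+\frac1\tau\sum_iq_i(1-q_i)\ge\max\Big\{\zeta_\tau(S),\frac{\nu}{2\tau}\Big\}.$$

The value of $V$ is within $\nu$ of $n/e+(1-1/e)|S|$. So when $V\in[0.6n,0.75n]$, either $n/4\le|S|\le3n/4$ or $\nu\ge0.07n$. In both cases $f^\top F(q)\le-\operatorname{bis}(\tau)/20$, and hence $\mathcal A_\lambda V\le0$.

The process must cross this interval, since $V$ goes from $n/e$ to $n$. A jump that enters it from below lands at most $8$ above its lower end. The crossing is then completed with probability at most $e^{-\lambda(0.15n-8)}$, which is at most $e^{-c\gamma n}$ because $n\ge1/\bar p(\tau)\ge400$. A union bound over the first $k$ jumps and Lemma 1 finish the proof. ∎

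To reach the cutwidth we need a sharper use of Lemma 3. For $\alpha>0$, let $\operatorname{sp}_\alpha(u)=\alpha\ln(1+e^{u/\alpha})$. This function satisfies
$$u_+\le\operatorname{sp}_\alpha(u)\le\min\{u_++\alpha,\ \alpha e^{u/\alpha}\},\qquad 0<\operatorname{sp}_\alpha'\le\min\{1,\operatorname{sp}_\alpha/\alpha\}.$$
Assume $n\ge4$, and set
$$\ell=\ln n,\qquad \delta=\frac1{1000\ell^2},\qquad \eta=\frac\delta{2\ell},\qquad \kappa=\frac1{32\ell},$$
$$\psi(u)=\int_{-\infty}^u\operatorname{sp}_\eta(v-\delta)\,dv,\qquad R(u)=\operatorname{sp}_\kappa\big(\tfrac14-|u-\tfrac12|\big).$$

This $\psi$ meets the conditions of Lemma 3. It also satisfies
$$\psi(0)\le n^{-2},\qquad \psi'(0)\le n^{-2},\qquad \psi(1/10)\ge1/250,\qquad \psi(1)\le1 .$$
The function $R$ is $1$-Lipschitz, and $\ln R$ is $1/\kappa$-Lipschitz. It is at least $1/8$ on $[3/8,5/8]$ and at most $n^{-2}$ outside $(3/16,13/16)$.

We call $h\in\mathbb R^n_+$ a *profile*. Its *energy* and its *join* with a configuration $x$ are
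$$H(h)=\tfrac12\mathcal D(h)+\frac1{10\tau}\sum_iR(h_i),\qquad h\oplus x=h+\psi'(q(x)-h)+\delta\mathbf 1 .$$
The join is nondecreasing in $h$, and
$$\max\{h,q(x)\}\le h\oplus x\le\max\{h,q(x)\}+2\delta\mathbf 1. \tag{6}$$

One can think of $V_h(x)$ as the progress of $x$ beyond $h$. The next result says that the process is pushed back whenever incorporating this progress would raise the energy by much more than the budget.

**Proposition 2.** *With these choices, if $\bar p(\tau)\le\gamma\eta/400$ and $\lambda=\gamma/400$, then every profile $h$ satisfies*
$$\mathcal A_\lambda V_h(x)\le\Gamma_h(x):=H(h)-\Big(1-\frac1{30\ell}\Big)H(h\oplus x)+9K+\frac1\tau .$$

*Proof.* Let $q=q(x)$ and $f=\psi'(q-h)$. As $\psi'$ is increasing and $1$-Lipschitz, $\mathcal D(f,q-h)\ge\mathcal D(f)$. Hence
$$\mathcal D(f,q)\ge\mathcal D(f,h)+\mathcal D(f)\ge\tfrac12\mathcal D(h+f)-\tfrac12\mathcal D(h).$$

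Next, for every $i$,
$$R(h_i+f_i)-R(h_i)\le10f_iq_i(1-q_i)+n^{-2}.$$
To check this, distinguish four cases.

- If $1/8\le q_i\le7/8$, use the Lipschitz bound on $R$.
- If $q_i>7/8$, then $h_i+f_i\ge q_i-\delta\ge13/16$.
- If $q_i<1/8$ and $h_i<q_i$, then $h_i+f_i\le q_i+\eta\le3/16$.
- If $q_i<1/8$ and $h_i\ge q_i$, then $f_i\le n^{-2}$.

The two inequalities give $f^\top F(q)\le H(h)-H(h+f)+1/\tau$. Adding $\delta\mathbf 1$ to a profile leaves $\mathcal D$ unchanged and multiplies each $R$ term by at most $e^{\delta/\kappa}$. So $H(h+f)\ge(1-\delta/\kappa)H(h\oplus x)$, where $\delta/\kappa\le1/(30\ell)$. Lemma 3 now gives the claim. ∎

The two energies in $\Gamma_h$ have almost equal coefficients. This is essential below, where a constant factor between them would grow into a power of $n$.

**Theorem 2.** *Let $\tau\ge1$ satisfy $\bar p(\tau)\le c\gamma/\ln^3n$. If $K\le c\,\omega(\tau)/\ln n$, then every policy with budget $K$ satisfies*
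$$K\,\mathbb E[T]\ge\mathbb E[J]\ge\frac1n\exp\big(c\,\gamma\tau\,\omega(\tau)\big).$$

*Proof.* Write $\omega=\omega(\tau)$, and put
$$m=\lceil\log_2n\rceil,\qquad b=\frac{\omega}{1000(m+1)},\qquad M=\frac{\tau\omega}{10^4},\qquad \lambda=\frac\gamma{400}.$$
Since $\bar p\ge1/n$, the hypothesis with $c$ small forces $n\ge4$, $m+1\le3\ell$ and $\gamma\ge4(m+1)/n$. It also ensures that Proposition 2 applies and that $9K\le b/10$.

If $\tau b<10$, then $\tau\omega\le3\cdot10^4\ell$, and the claim follows from $\mathbb E[J]\ge n$. We may therefore assume $1/\tau\le b/10$.

*Step 1: a stack of profiles.* Along the trajectory we maintain profiles
$$h^0\le h^1\le\dots\le h^m,\qquad H(h^i)\le(i+1)b. \tag{7}$$
Initially all of them equal $\mathbf 0$, and $h^0$ never changes.

After each jump, with new configuration $x$, say that level $i\in\{1,\dots,m\}$ *passes* if
$$H(h^j\oplus x)\le(i+1)b\quad\text{for some }j\in\{i-1,i\}.$$
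If some level passes, take the least such $i$ and the least corresponding $j$, and overwrite all of $h^i,\dots,h^m$ with $h^j\oplus x$. This preserves (7). By (6), a profile $h$ that has just been written satisfies $V_h(x)\le n\psi(0)\le1$. The same bound holds at time $0$.

If level $i$ is not overwritten at a jump, then it did not pass. Since $(i+1)b/(30\ell)\le b/10$, we have until the next jump
$$\Gamma_{h^i}(x)\le b/3,\qquad \Gamma_{h^{i-1}}(x)\le-2b/3. \tag{8}$$

*Step 2: excluding large fluctuations.* Call a jump time $s$ *regular* if every profile $h$ in the stack just after $s$ satisfies
$$V_h(X(t))\le V_h(X(s))+\int_s^t\Gamma_h(X(u))\,du+M\quad\text{for all }t\ge s. \tag{9}$$
These profiles are known at time $s$. By Proposition 2 and the maximal inequality for nonnegative supermartingales, each jump time is irregular with probability at most $\varepsilon=(m+1)e^{-\lambda M}$.

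We show below that a trajectory reaching $\mathbf 1$ has an irregular jump time. Then $\mathbb P[\mathcal N\le k]\le k\varepsilon$, and Lemma 1 gives
$$\mathbb E[J]\ge\frac{\gamma}{4(m+1)}e^{\lambda M}\ge\frac1ne^{\lambda M},$$
as required. So suppose that a trajectory reaches $\mathbf 1$ and that all its jump times are regular.

*Step 3: the top profile follows the process.* Let $D_i$ be the maximum of $V_{h^i(t^-)}(X(t))$ over all jump times $t$. Clearly $D_0\le n$.

Fix $i\ge1$ and a jump time $t$. Let $t'$ be the last time strictly before $t$ at which level $i$ was overwritten, or $0$ if there is none. Let $s\le t$ be the first jump time after $t'$. On $(t',t)$ both $h^{i-1}$ and $h^i$ are constant, and (8) holds on $[s,t)$. Moreover,
$$V_{h^i}(X(s))\le1+8,\qquad V_{h^{i-1}}(X(s))\le D_{i-1}.$$
By (9), or trivially if $s=t$,
$$V_{h^i}(X(t))\le9+M+\tfrac13b(t-s),$$
$$0\le V_{h^{i-1}}(X(t))\le D_{i-1}+M-\tfrac23b(t-s).$$
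Eliminating $t-s$ gives $D_i\le\frac12D_{i-1}+\frac32M+9$, and hence $D_m\le3M+19$. Since $\tau\omega\ge2\cdot10^4$, we obtain
$$250D_m\le\tau\omega/3. \tag{10}$$

*Step 4: extracting an ordering.* For a profile $h$, let
$$S(h)=\{i:h_i>1/2\},\qquad B(h)=\{i:3/8\le h_i\le5/8\}.$$
Then $|B(h)|\le8\sum_iR(h_i)$. Use the vector $4h-\frac32\mathbf 1$, clipped to $[0,1]$, in (2). It equals $\mathbf 1_{S(h)}$ outside $B(h)$. For every profile in the stack, (7) then gives
$$\zeta_\tau(S(h))\le16\mathcal D(h)+\frac{|B(h)|}\tau\le80H(h)\le0.08\,\omega,$$
and in particular $|B(h)|\le0.08\,\tau\omega$.

Suppose that the top profile changes from $h$ to $h'$ at a jump to $x$. The stack is ordered and the join is monotone, so $h'\le h\oplus x$. By (6), a node in $S(h')\setminus S(h)$ either lies in $B(h)$ or satisfies $q_i(x)-h_i\ge1/10$. There are at most $250D_m$ nodes of the second kind.

At the last jump $q(x)=\mathbf 1$. So at most $250D_m$ nodes lie outside $S(h^m)$ just before that jump.

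List the sets $S(h^m)$ from time $0$ until just before the last jump, and append $\mathcal V$. Lemma 2 and (10) yield
$$\omega\le0.08\,\omega+0.08\,\omega+\omega/3 .$$
This is impossible, since $\omega>0$. ∎

### C. When the Two Bounds Match

The hypothesis of Theorem 2 implies $\gamma\tau\ge1$, because $\tau\bar p(\tau)\ge1/2$. Its exponent is therefore at least $c\,\omega(\tau)$. We now give three settings in which the two theorems nearly meet.

For $s>1/n$, define
$$\tau_s=\min\{\tau\ge1:\bar p(\tau)\le s\},\qquad \Omega(s)=\omega(\tau_s).$$

**Corollary 1.** *Suppose that $P_t(j,j)$ does not depend on $j$, as on any vertex-transitive weighted network. Let $\gamma\ge C\ln^3n/n$ and $\gamma'=c\gamma/\ln^3n$.*

1. *If $K\ge C(\Omega(131\gamma)+\ln n)$, some policy has $\mathbb E[J]\le600n$.*
2. *If $K\le c\,\Omega(\gamma')/\ln n$, every policy has $\mathbb E[J]\ge n^{-1}e^{c\,\Omega(\gamma')}$.*

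*Proof.* Let $\tau=\tau_{131\gamma}$. If $\tau\le1/\gamma$, apply Theorem 1 at time $1/\gamma$ and use $\omega(1/\gamma)\le\omega(\tau)$. Otherwise $\bar p(\tau)=131\gamma$, so $G_\tau(j,j)\ge\bar p(\tau)/e\ge48\gamma$ and Theorem 1 applies at time $\tau$. The second claim is Theorem 2 at time $\tau_{\gamma'}$. ∎

When the walk spends little time at its starting point, no symmetry is needed and the time scale is simply $1/\gamma$.

**Corollary 2.** *Suppose that $g\ge1$ and that $\int_0^\tau p(t)\,dt\le g$ for $\tau=Cg\ln^3n/\gamma$.*

1. *If $K\ge C(\omega(1/\gamma)+\ln n)$, some policy has $\mathbb E[J]\le600n$.*
2. *If $K\le c\,\omega(1/\gamma)/(g\ln^4n)$, every policy has $\mathbb E[J]\ge n^{-1}e^{c\,\omega(1/\gamma)}$.*

*Proof.* Apply Theorem 1 at time $1/\gamma$ and Theorem 2 at time $\tau$, using $\gamma\tau\,\omega(\tau)\ge\omega(1/\gamma)$. ∎

For a fixed disadvantage, the ordinary cutwidth reappears.

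**Corollary 3.** *Fix $\beta\in(0,1/2)$ and $\rho\ge1$. Suppose that all links have weight $1/d_{\max}$ and that the degrees satisfy $d_{\max}\le\rho\,d_{\min}$. The following hold for large $n$, with constants depending only on $\beta$ and $\rho$.*

1. *If $K\ge C(\mathrm{CW}+\ln n)$, some policy has $\mathbb E[J]\le600n$.*
2. *If $K\le c\,\mathrm{CW}/\ln^7n$, every policy has $\mathbb E[J]\ge n^{-1}e^{c\,\mathrm{CW}}$.*

*Proof.* The first claim follows from Theorem 1 and $\omega(1/\gamma)\le\mathrm{CW}/2$. Appendix C shows that $p(t)\le2/n+9\sqrt{\rho/t}$. Theorem 2 therefore applies with $\tau=C\ln^6n$, and $\tau\omega(\tau)\ge\mathrm{CW}/4$. ∎

## IV. Examples

We revisit the three topologies of [2] and add tori. For a sequence of networks, we say that the *critical budget has order $k_n$* if a budget $Ck_n$ allows a cost of at most $600n$, while a budget $ck_n$ forces a superpolynomial cost. In this section, constants may depend on the spectral gap or on the dimension.

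### A. Expander graphs

Suppose that $L$ has spectral gap at least a constant $\alpha>0$. Then $p(t)\le1/n+e^{-\alpha t}$. By (2), both $\omega(\tau)$ and $\operatorname{bis}(\tau)$ have order $n/\tau$.

Apply Theorem 1 with $\tau=1/\gamma$ and Proposition 1 with $\tau=C/\gamma$. For $\gamma\ge\ln^2n/n$, the critical budget has order $\gamma n$.

### B. Block models

Partition the nodes into communities with sizes between $n_{\min}$ and $n_{\max}$. Suppose that each community induces a subnetwork with spectral gap at least $\alpha$. Let $\mu$ be the total weight of the links between communities.

Order the communities one after another, and use the indicator of the completed ones in (2). This gives $\omega(\tau)\le\mu/2+n_{\max}/\tau$. Conversely, every ordering bisects the largest community at some point. Restricting (2) to that community gives $\omega(\tau)\ge cn_{\max}/\tau$.

For $u=P_t\mathbf 1_j$ we have $\|u\|^2=P_{2t}(j,j)$ and
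$$\frac{d}{dt}\|u\|^2=-2\mathcal D(u)\le-2\alpha\Big(\|u\|^2-\frac1{n_{\min}}\Big).$$
Hence $p(t)\le1/n_{\min}+e^{-\alpha t}$.

Assume $\gamma n_{\min}\ge C\ln^3n$ and $\mu\le\gamma n_{\max}$. By Corollary 2, a budget $C\gamma n_{\max}$ gives linear cost. A budget $c\gamma n_{\max}/\ln^4n$ forces a cost of at least $n^{-1}e^{c\gamma n_{\max}}$. Balanced cuts can miss this entirely: for two equal communities, $\operatorname{bis}(\tau)\le\mu/2$.

### C. Rings and tori

**Proposition 3.** *Consider the torus $\mathbb Z_N^d$ with link weights $1/(2d)$, where $d$ is fixed and $N\to\infty$. If $d\ge2$ and $\gamma\ge(\ln N/N)^2$, the critical budget has order*
$$N\sqrt{\frac{\gamma}{\ln(e/\gamma)}}\quad(d=2),\qquad\qquad N^{d-1}\sqrt\gamma\quad(d\ge3).$$
*If $d=1$ and $\gamma\ge\ln^2N/N$, a budget $C\gamma\ln N$ gives linear cost and a budget $c\gamma$ forces superpolynomial cost.*

*Proof.* We first show that, for $1\le\tau\le N^2$,
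$$cN^{d-1}/\sqrt\tau\le\operatorname{bis}(\tau)\le\omega(\tau)\le CN^{d-1}/\sqrt\tau. \tag{11}$$
Let $\xi$ have law $G_\tau(0,\cdot)$, and put $Q(\xi)=|S\triangle(S+\xi)|$. Then $\mathbb E[Q(\xi)]=2\tau\zeta_\tau(S)$.

An initial segment of the lexicographic order differs from a slab by at most $N^{d-1}$ nodes. Each coordinate of $\xi$ has mean absolute value at most $\sqrt\tau$. This proves the upper bound.

For the lower bound, take independent copies $\xi_0,\dots,\xi_k$ of $\xi$, where $k=\lceil\log_2(N/\sqrt\tau)\rceil$. Let $\xi^*=\sum_i2^i\xi_i$. Since $Q$ is subadditive,
$$\mathbb E[Q(\xi^*)]\le\frac{4N}{\sqrt\tau}\,\mathbb E[Q(\xi)].$$
The Fourier transform of the law of $\xi$ at $\vartheta\in[-\pi,\pi]^d$ is $\big(1+\frac\tau{2d}\sum_l(1-\cos\vartheta_l)\big)^{-1}$. For every nonzero frequency there are a coordinate $l$ and an index $i\le k$ with $2^i|\vartheta_l|\in[1/\sqrt\tau,\pi]$. So the transform for $\xi^*$ is at most $1-c$ at all nonzero frequencies. Parseval's identity gives $\mathbb E[Q(\xi^*)]\ge c|S|(1-|S|/n)$, and (11) follows.

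For $t\le N^2$, the return probability $p(t)$ has the standard order $(1+t)^{-d/2}$. Thus $\bar p(\tau)$ has order $\tau^{-1/2}$, $\ln(e\tau)/\tau$ or $1/\tau$, for $d=1$, $d=2$ or $d\ge3$. In these three cases, let $t_\gamma$ be $\gamma^{-2}$, $\gamma^{-1}\ln(e/\gamma)$ or $\gamma^{-1}$. The assumptions give $t_\gamma=o(N^2)$ and $\gamma n\ge\ln^2N$.

Proposition 1 applies with $\tau=Ct_\gamma$. Theorem 1 applies with $\tau=\max\{1/\gamma,ct_\gamma\}$, since $G_\tau(j,j)\ge\bar p(\tau)/e$. By (11), both widths have order $N^{d-1}/\sqrt{t_\gamma}$. The additive term $\ln n/(\gamma\tau)$ is at most of this order when $d\ge2$, and has order $\gamma\ln N$ when $d=1$. ∎

For $d\ge3$, the drift of the number of state-$1$ nodes suggests a threshold $\gamma N^{d-1}$, while the cutwidth suggests $N^{d-1}$. The true order is their geometric mean. The factors $t_\gamma^{-1/2}$ have the same orders as the weak-selection front speeds found in [15].

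## V. Discussion and Conclusion

We have bounded from both sides the control rate needed to spread a disadvantaged state. The common quantity is the cutwidth of the network smoothed over the time at which the average return probability reaches the disadvantage. In the settings of Corollaries 1–3, a single sweep with PageRank priorities is optimal up to the logarithmic corrections stated there. No use of the history, and no strategy that gives up one region in order to gain another, can do substantially better.

The ranking of topologies is the reverse of the one found in [2] for an advantaged state. Expanders need a budget of order $\gamma n$, the largest possible. Weakly coupled communities need only enough to convert the largest one. Rings need almost nothing.

Two questions remain open. The first is the correct power of $\ln n$ in Theorem 2, which we have not tried to optimize. The second concerns networks whose return probabilities vary strongly between nodes. Both theorems hold there, but at possibly very different times $\tau$, so their bounds can be far apart. Closing this gap seems to require a smoothing time that depends on the node.

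## Appendix

### A. Proof of Lemma 2

Among all sequences of the same length that satisfy the hypotheses, choose one that minimizes $\sum_i\zeta_\tau(S_i)$ and, subject to that, $\sum_i|S_i|$.

Let $2\le i\le k-1$. Replacing $S_i$ by $S_{i-1}\cup S_i$ preserves the bound on the increments. So does replacing $S_{i-1}$ by $S_{i-1}\cap S_i$. By minimality, $\zeta_\tau(S_{i-1}\cup S_i)\ge\zeta_\tau(S_i)$. Cut functions are submodular, so $\zeta_\tau(S_{i-1}\cap S_i)\le\zeta_\tau(S_{i-1})$. Minimality now forces $S_{i-1}\subseteq S_i$.

The sequence is therefore nested, and we refine it to an ordering. Adding one node changes $\zeta_\tau$ by at most $1/\tau$, which gives the claim. ∎

### B. Proof of Lemma 3

Write $P=P_\tau$, $\bar p=\bar p(\tau)$ and $V=V_h$. Let $y(t)$ solve $\dot y=F(y)$ from a point $x\in[0,1]^n$. Its derivatives $u=\partial y/\partial x_j$ and $v=\partial^2y/\partial x_j^2$ satisfy
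$$\dot u=-Lu-\frac{1-2y}\tau\,u,\qquad u(0)=\mathbf 1_j,$$
$$\dot v=-Lv-\frac{1-2y}\tau\,v+\frac2\tau\,u^2,\qquad v(0)=\mathbf 0 .$$

Since $|1-2y|\le1$, the propagator of the first equation from time $s$ to time $t$ lies entrywise between $e^{-(t-s)/\tau}P_{t-s}$ and $e^{(t-s)/\tau}P_{t-s}$. In particular, $u(t)^2\le e^{2t/\tau}p(t)P_t\mathbf 1_j$. Using Duhamel's formula for $v$, we obtain, throughout the cube,
$$e^{-1}P(i,j)\le\partial_jq_i\le eP(i,j),\qquad 0\le\partial_j^2q_i\le2e^2\,\bar p\,P(i,j). \tag{12}$$

Now let $x$ be binary, and put $\pi_j=(Pf)_j\le1$. By (12), $\partial_jV\ge\pi_j/e$ and
$$|\Delta_jq_i|\le eP(i,j)\le e\bar p\le\eta .$$
The function $\ln\psi'$ is $1/\eta$-Lipschitz. So between the old and the new value of $q_i-h_i$ we have $\psi'\le ef_i$ and $\psi''\le ef_i/\eta$. It follows that $|\Delta_jV|\le e^2\pi_j\le8$. Taylor's formula, applied to $\psi$ and then to $q_i$, gives
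$$\Delta_jV\le\sigma_j\partial_jV+\Big(e^2\bar p+\frac{e^3\bar p}{2\eta}\Big)\pi_j\le\sigma_j\partial_jV+\frac{18\gamma}{400}\pi_j .$$
Also $\lambda(\Delta_jV)^2\le55\gamma\pi_j/400$.

By (1), spontaneous flips therefore contribute to $\mathcal A_\lambda V$ at most
$$-(\nabla V)^\top Lx+\gamma\Big(\frac{73}{400}-\frac1{2e}\Big)\sum_ja_j\pi_j .$$
The second term is nonpositive. By (5), the first equals $f^\top F(q(x))$. Controlled flips contribute at most $K(e^{8\lambda}-1)/\lambda\le9K$. ∎

### C. Return probabilities in Corollary 3

This is a standard path argument. Fix $j$, and let $u=(I+tL)^{-1}\mathbf 1_j$, a probability vector. Then $P_t(j,j)\le u_j$ and $t\mathcal D(u)\le u_j$. Suppose $u_j>2/n$. The set $A=\{i:u_i>u_j/2\}$ has $|A|\le2/u_j<n$.

If $|A|\le d_{\min}/2$, then $j$ has at least $d_{\min}/2$ neighbors outside $A$. Hence $\mathcal D(u)\ge u_j^2/(16\rho)$.

Otherwise, take a shortest path from $j$ to the complement of $A$, of length $k$. The neighborhoods of its first $k-1$ nodes lie in $A$, and no node belongs to more than three of them. So
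$$k\le1+\frac{3|A|}{d_{\min}}\le\frac{10}{u_jd_{\min}}.$$
The Cauchy–Schwarz inequality along the path gives $\mathcal D(u)\ge u_j^2/(8kd_{\max})$.

In both cases $\mathcal D(u)\ge u_j^3/(80\rho)$, so $u_j\le9\sqrt{\rho/t}$. ∎
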